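# THE RESIDUAL OF A CONVERGENT MONOTONE FLOW MUST VANISH ONLY UP TO DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection methods for monotone equations stop when the residual is small, while their rate estimates often concern the distance to the solutions. Ibrahim, Isa, Usman, Abubakar and Abubakar (Thai J. Math. 18 (2020), 212–232) estimate this distance under a superlinear error bound. Such a bound excludes Lipschitz continuity, the usual link between distance and residual. We ask whether monotonicity alone provides a link, and answer the question for the continuous-time flow of a maximal monotone operator on $\mathbb R^n$. The residual tends to zero along every convergent trajectory of every such flow if and only if $n\le4$. In $\mathbb R^5$ a trajectory can converge $Q$-linearly to a unique solution with residual at least one at all times. Under a local error bound of any order $q\in(1,2)$, the last dimension in which the residual must vanish is five.

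**MSC:** 47H05; 47H20; 34A60; 49J53

**Keywords:** Monotone equations, Contraction semigroup, Residual convergence, Error bound

## 1. Introduction

Monotone equations arise in convex minimization, saddle point problems and mechanics with friction. In many of these models the mapping is not continuous. It is then unclear whether a point that is close to a solution has a small residual, even along a convergent solution process.

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. That is,

$$\langle u-v,x-y\rangle\ge0\quad\text{for all }u\in F(x),\ v\in F(y),\tag{1.1}$$

and the graph of $F$ cannot be enlarged without violating (1.1). This class contains every continuous monotone mapping, and also its sum with the normal cone of a nonempty closed convex constraint set. We consider the problem

$$0\in F(x),\tag{1.2}$$

whose solution set $C^*$ is assumed nonempty.

Ibrahim et al. [1] treat the single-valued problem by combining the RMIL coefficient [2] with the projection step of Solodov and Svaiter [3]. Their Theorem 3.4 derives $\liminf\|F(x_k)\|=0$ from Lipschitz continuity. Their Theorem 3.5 asserts $Q$-linear decay of $\operatorname{dist}(x_k,C^*)$ under the additional local bound $\gamma\operatorname{dist}(x,C^*)\le\|F(x)\|^2$. For $\gamma>0$ these two hypotheses are incompatible unless $F\equiv0$. Together they give $\gamma\operatorname{dist}(x,C^*)\le L^2\operatorname{dist}(x,C^*)^2$ near $C^*$, so $C^*$ is both open and closed. This suggests two questions. If continuity is dropped, does convergence to a solution still drive the residual to zero? Does a superlinear error bound help?

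We study these questions for the flow

$$\dot x(t)\in-F(x(t)),\qquad\text{with residual}\quad m(t)=\operatorname{dist}\big(0,F(x(t))\big).\tag{1.3}$$

Formally, (1.3) is the small-step limit of the unconstrained algorithm in [1], since both corrections to the direction $-cF(x_k)$ vanish with $F(x_k)-F(x_{k-1})$. This is only motivation. All our theorems concern (1.3).

The answer is positive if $F$ is single-valued and continuous at the limit. It is also positive for subdifferentials of convex functions, where $m(t)\le\operatorname{dist}(x(0),C^*)/t$ in every Hilbert space [4, Theorem 3.2]. For general $F$ the residual is nonincreasing [4], and a plane rotation shows that it need not vanish along a trajectory that does not converge. For the asymptotic theory of (1.3), see [5, 6]. Error bounds of order $q>1$ are studied in [7]. We have not found the question for convergent trajectories of a general operator treated in the literature.

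We show that the answer depends on the dimension.

- If $n\le4$, then $m(t)\to0$ along every convergent trajectory. For each $n\ge5$ this fails, even with $Q$-linear convergence and an error bound of order one (Theorems 3.6 and 4.3).
- Under a local error bound of order $q>1$, every trajectory converges, and $m(t)\to0$ if $n\le5$. For each $n\ge6$ and $q\in(1,2)$ the residual can stay above one (Theorems 3.7 and 4.4).
- For continuous $F$ and $n\ge5$, exponential convergence implies no rate at all for the residual (Theorem 4.5).

Section 2 describes the flow and its rescalings. Section 3 proves the positive results, Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. The Flow

We use the following standard facts from [4, Chapters II and III].

**(F1)** Each point of the domain of $F$ is the initial point of a unique Lipschitz solution of (1.3), called a trajectory. Its right derivative, denoted $\dot x(t)$, exists for all $t\ge0$, and $-\dot x(t)$ is the element of least norm in $F(x(t))$. The function $m(t)=\|\dot x(t)\|$ is nonincreasing, and so is $\|x(t)-z\|$ for each $z\in C^*$.

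**(F2)** The graph of $F$ is closed and its values are convex. For $\lambda>0$, the resolvent $(I+\lambda F)^{-1}$ is everywhere defined and nonexpansive.

**(F3)** A monotone operator has a maximal monotone extension whose range lies in the closed convex hull of the original range. A maximal monotone operator with bounded range is everywhere defined, and a coercive one is onto.

**(F4)** Adding a continuous monotone mapping on $\mathbb R^n$ preserves maximality. A single-valued, everywhere defined maximal monotone operator on $\mathbb R^n$ is continuous.

By (1.1), every trajectory satisfies

$$\langle x(s)-x(t),\dot x(s)-\dot x(t)\rangle\le0\qquad(s,t\ge0).\tag{2.1}$$

Hence $D(t,h)=\|x(t+h)-x(t)\|$ is nonincreasing in $t$ for each $h>0$.

The next assumption is imposed only where stated. The bound in [1] has order $q=2$.

**Assumption 2.1** (error bound of order $q$). Each $x^*\in C^*$ has a neighbourhood and a constant $\gamma>0$ such that $\gamma\operatorname{dist}(x,C^*)\le\|v\|^q$ for all $x$ in that neighbourhood and all $v\in F(x)$.

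Call a trajectory *restless* if it converges and $\lim m(t)>0$. After translating space and rescaling and shifting time, a restless trajectory satisfies

$$x(t)\to0,\qquad 2\ge m(t)\downarrow1.\tag{2.2}$$

The norm $\|x(t)\|=\lim_{h\to\infty}D(t,h)$ is nonincreasing. It never vanishes, since otherwise the trajectory would stop. Let $K$ be the compact set of cluster points of $\dot x(t)$ as $t\to\infty$, and put

$$K^+=\{e:\langle e,w\rangle\ge0\text{ for all }w\in K\},\qquad V=(K^+)^\perp.$$

Given times $t_k\to\infty$ and bounded scales $\lambda_k>0$, define

$$y_k(s)=\frac{x(t_k+\lambda_ks)-x(t_k)}{\lambda_k}.$$

Along a subsequence, $y_k$ converges locally uniformly to a $1$-Lipschitz curve $y:\mathbb R\to\mathbb R^n$ with $y(0)=0$. We call $y$ a *blow-up at* $(t_k,\lambda_k)$, and we do not relabel subsequences. On bounded intervals, $\dot y_k\to\dot y$ weakly and $\|\dot y_k\|\to1$ uniformly. The speed of $y$ may be less than one.

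For each $h>0$, the chord length $\|y(s+h)-y(s)\|$ is nonincreasing in $s$. Call $y$ *rigid* if all these functions are constant. In particular, a periodic blow-up is rigid. Rigid curves are the screw lines of von Neumann and Schoenberg [8]. Our use of them is a rescaled version of the principle that a contraction semigroup acts isometrically on limit sets [5].

**Lemma 2.2.** *Let $y$ be rigid and let $E$ be the span of $y(\mathbb R)$. Then*

$$y(s)=sb+(e^{sS}-I)a,$$

*where $S$ is skew-symmetric on $E$, $b\in\ker S$ and $a\in\operatorname{ran}S$. In particular, $y$ is smooth, has constant speed, and $\|b\|\le\|y(1)\|$. If $y$ is nonconstant, $b=0$ and $\dim E\le3$, then $y$ is a circle.*

*Proof.* The maps $y(s)\mapsto y(s+h)$ preserve distances. They extend uniquely to a continuous one-parameter group of affine isometries of $E$. Hence $\dot y=Sy+c$ with $S$ skew-symmetric. Decompose $c=b+Sa$ and integrate. The remaining claims follow because $\ker S\perp\operatorname{ran}S$ and the rank of $S$ is even. ∎

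We call $b$ the *drift* of $y$.

## 3. Convergence Analysis

In Lemmas 3.1–3.4, $x$ is a restless trajectory satisfying (2.2). We show that $4\le\dim V\le n-1$.

**Lemma 3.1.** *Let $y$ be a blow-up.*

*(a) If $y(1)=0$, then $P_{V^\perp}\dot y_k\to0$ in $L^1(0,1)$.*

*(b) If $y$ is rigid with span $E$, then $P_E\dot y_k\to\dot y$ in $L^1_{\rm loc}$.*

*(c) If $y(s)=sb$, then $\langle b,\dot y_k\rangle\to\|b\|^2$ uniformly on $[-1,1]$.*

*Proof.* (a) Let $e\in K^+$. The negative part of $\langle e,\dot y_k\rangle$ tends to zero uniformly on $[0,1]$. Also $\int_0^1\langle e,\dot y_k\rangle\,ds\to\langle e,y(1)\rangle=0$. Thus $\langle e,\dot y_k\rangle\to0$ in $L^1(0,1)$. The claim follows since $K^+$ spans $V^\perp$.

(b) Let $I\ni0$ be a bounded interval so large that $y(I)$ spans $E$. Put $w_k=\dot y_k-\dot y$ and

$$g_k(s,s')=\langle y(s)-y(s'),w_k(s)-w_k(s')\rangle.$$

Rigidity gives $\langle y(s)-y(s'),\dot y(s)-\dot y(s')\rangle=0$. By (2.1) and uniform convergence, $g_k\le o(1)$ uniformly on $I^2$. Weak convergence gives $\iint_{I^2}g_k\to0$. Therefore $g_k\to0$ in $L^1(I^2)$.

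If $\varphi$ is bounded and $\int_I\varphi=0$, weak convergence also gives

$$\int_I\varphi(s')g_k(s,s')\,ds'=-\Big\langle\int_I\varphi y,\ w_k(s)\Big\rangle+o(1),$$

uniformly for $s\in I$. The vectors $\int_I\varphi y$ span $E$, so $P_Ew_k\to0$ in $L^1(I)$.

(c) For $s\in[-1,1]$ and $s'\in[2,3]$, (2.1) gives $\langle b,\dot y_k(s')-\dot y_k(s)\rangle\le o(1)$ uniformly. Integration in $s'$ yields $\|b\|^2\le\langle b,\dot y_k(s)\rangle+o(1)$. Taking $s'\in[-3,-2]$ gives the reverse inequality. ∎

The next lemma selects times at which all finer blow-ups are rigid.

**Lemma 3.2.** *Let $I_k=[t_k,t_k+\ell_k]$ with $t_k\to\infty$ and $0<\ell_k\le1$. Let $f_k\ge0$ be integrable functions whose means over $I_k$ tend to zero. There are points $\tau_k$ in the middle third of $I_k$ with the following property. Along any subsequence and for any scales $\lambda_k=o(\ell_k)$, every blow-up at $(\tau_k,\lambda_k)$ is rigid, and $f_k(\tau_k+\lambda_k\,\cdot\,)\to0$ in $L^1_{\rm loc}$.*

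*Proof.* Define

$$\Phi_k(t)=\int_0^{\ell_k}D(t,h)^2h^{-5/2}\,dh.$$

This function is continuous and nonincreasing. Since $D(t,h)\le2h$, its values lie in $[0,8\sqrt{\ell_k}]$. Choose positive $\varepsilon_k\to0$ with $\int_{I_k}f_k\le\varepsilon_k\ell_k$. The positive measure

$$\nu_k=-\sqrt{\ell_k}\,d\Phi_k+\varepsilon_k^{-1}f_k\,dt\quad\text{on }I_k$$

has mass at most $9\ell_k$. By the Hardy–Littlewood inequality, its centred maximal function exceeds $100$ on a set of measure at most $27\ell_k/100$. Hence some $\tau_k$ in the middle third satisfies

$$\nu_k([\tau_k-\rho,\tau_k+\rho])\le200\rho\qquad(\rho>0).$$

Fix $R>0$ and take $\rho=R\lambda_k$, which is below $\ell_k/3$ for large $k$. We obtain $\int_{-R}^Rf_k(\tau_k+\lambda_ks)\,ds\le200R\varepsilon_k$. After rescaling $h$, we also obtain

$$\int_0^{\ell_k/\lambda_k}\frac{\|y_k(h-R)-y_k(-R)\|^2-\|y_k(h+R)-y_k(R)\|^2}{h^{5/2}}\,dh\le200R\sqrt{\lambda_k/\ell_k}.$$

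The integrand is nonnegative. By Fatou's lemma and continuity, each chord length of the blow-up takes the same value at $-R$ and at $R$. Chord lengths are monotone and $R$ is arbitrary, so the blow-up is rigid. ∎

**Lemma 3.3.** $\dim V\ge4$.

*Proof.* Suppose $\dim V\le3$.

*Step 1. Some blow-up is a circle.* The blow-up at $(k,1)$ is the zero curve. By Lemma 3.1(a), we may apply Lemma 3.2 with $I_k=[k,k+1]$ and $f_k=\|P_{V^\perp}\dot x\|$. We get times $\tau_k$ at which every blow-up with scales tending to zero is rigid and lies in $V$.

Fix $\varepsilon\in(0,1)$. The continuous function $h\mapsto D(\tau_k,h)/h$ tends to $m(\tau_k)\ge1$ as $h\downarrow0$, and it is at most $2\|x(\tau_k)\|/h$. So there are $\lambda_k\to0$ with $D(\tau_k,\lambda_k)=\varepsilon\lambda_k$. A corresponding blow-up $y$ has $\|y(1)\|=\varepsilon$ and drift $b\in V$ with $\|b\|\le\varepsilon$. If $b=0$, then $y$ is a circle by Lemma 2.2.

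If $b\ne0$, choose $R_k\to\infty$ so slowly that $R_k\lambda_k\to0$ and $\|y_k-y\|\le1$ on $[-R_k^2,R_k^2]$. Since $y(s)-sb$ is bounded, the blow-up at $(\tau_k,R_k\lambda_k)$ is the line $sb$. Repeat the construction along the current subsequence, with $\|b\|/2$ in place of $\varepsilon$.

Suppose four rounds produce no circle. Along one subsequence we then have four straight blow-ups at the times $\tau_k$, with velocities $b_i\in V$ satisfying

$$\|b_1\|>\|b_2\|>\|b_3\|>\|b_4\|>0.$$

Pass to a subsequence on which their scales have a fixed order. For any pair, apply Lemma 3.1(c) at the larger scale and average over the interval corresponding to the smaller one. This shows that $\langle b_i,b_j\rangle$ equals $\|b_i\|^2$ or $\|b_j\|^2$. By the Cauchy–Schwarz inequality it equals the smaller of the two. Thus $b_1-b_2$, $b_2-b_3$, $b_3-b_4$ and $b_4$ are nonzero, mutually orthogonal vectors in $V$, which is impossible.

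So a circle occurs. Multiplying its scales by a constant, we may assume that its least period is $1$. If $d>0$ is its diameter, then

$$D(\tau_k,\lambda_k)/\lambda_k\to0,\qquad D(\tau_k,\lambda_k/2)/\lambda_k\to d.\tag{3.1}$$

*Step 2. Some blow-up is a circle of speed less than one.* Choose $\delta\in(0,d)$ with $\pi\delta$ irrational. For fixed $k$ we have $D(t,\lambda_k/2)\to0$ as $t\to\infty$. Hence, for large $k$, there is $t_k\ge\tau_k$ with $D(t_k,\lambda_k/2)=\delta\lambda_k$. We have $(t_k-\tau_k)/\lambda_k\to\infty$, because every half-period chord of the first circle has length $d$.

Now let $y=\lim y_k$ be a blow-up at $(t_k,\lambda_k)$. By (3.1) and the monotonicity of $D$, it is $1$-periodic. It is therefore rigid with zero drift, and it lies in $V$ by Lemma 3.1(a). Since $\|y(1/2)\|=\delta$, it is a circle. If it makes $j$ turns in unit time, then $j$ is odd and its diameter is $\delta$. Its speed $\sigma=\pi j\delta$ is irrational and at most one. Thus $\sigma<1$.

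*Step 3. The missing speed gives a contradiction.* Let $E$ be the plane of this circle and let $W=V\cap E^\perp$. Then $\dim W\le1$ and $W^\perp=E\oplus V^\perp$. By Lemma 3.1(a) and (b), the functions

$$f_k(t)=\big\|P_{W^\perp}\dot x(t)-\dot y\big((t-t_k)/\lambda_k\big)\big\|$$

have means tending to zero on $[t_k,t_k+\lambda_k]$. Apply Lemma 3.2 on these intervals to obtain times $\tau_k'=t_k+\lambda_ks_k$. We may assume $s_k\to s_0$. Put $u=\dot y(s_0)\in E$, so that $\|u\|=\sigma$.

Fix $\theta\in(\sigma,1)$. For each $h>0$,

$$\lim_k\frac{D(\tau_k',h\lambda_k)}{h\lambda_k}=\frac{\|y(s_0+h)-y(s_0)\|}{h}\le\sigma.$$

Since $m(\tau_k')\ge1$, for large $k$ there is a least $\lambda_k'>0$ with $D(\tau_k',\lambda_k')=\theta\lambda_k'$, and $\lambda_k'=o(\lambda_k)$. Let $\tilde y=\lim\tilde y_k$ be a blow-up at $(\tau_k',\lambda_k')$. Then $\|\tilde y(1)\|=\theta$. By Lemma 3.2 and the continuity of $\dot y$, the curve $\tilde y$ is rigid and

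$$P_{W^\perp}\dot{\tilde y}_k\to u\quad\text{in }L^1_{\rm loc}.\tag{3.2}$$

The velocity of $\tilde y$ is continuous, has constant norm, and lies in $u+W$. As $\dim W\le1$, it is a constant $u+w$ with $w\in W$. Since $\|u+w\|=\theta>\|u\|$, the vector $w$ is nonzero and spans $W$.

Lemma 3.1(c) and (3.2) now give $\langle w,\dot{\tilde y}_k\rangle\to\|w\|^2$ in $L^1(-1,1)$. Hence $\dot{\tilde y}_k\to u+w$ in $L^1(-1,1)$. This is impossible, because $\|\dot{\tilde y}_k\|\to1$ while $\|u+w\|<1$. ∎

**Lemma 3.4.** *We have $\dim V\le n-1$. If $0\in C^*$ and Assumption 2.1 holds with $q>1$, then $\dim V\le n-2$.*

*Proof.* Write $r(t)=\|x(t)\|$ and $e(t)=x(t)/r(t)$. Letting $s\to\infty$ in (2.1) along suitable sequences gives

$$\dot r(t)\le\min_{w\in K}\langle e(t),w\rangle.\tag{3.3}$$

Since $r$ is positive and nonincreasing, $\dot r(t_k)\to0$ along some sequence. Any cluster point of $e(t_k)$ is a unit vector in $K^+$. This proves the first claim.

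For the second, suppose that $V^\perp$ is spanned by one unit vector $e_0$. Let $U$ consist of the two open caps of unit vectors at distance less than $1/32$ from $\pm e_0$. Unit vectors outside $U$ do not belong to $K^+$. By (3.3) and compactness, there is $\delta\in(0,1]$ such that

$$\dot r(t)\le-\delta\quad\text{whenever }e(t)\notin U.\tag{3.4}$$

Fix a large $t$ and write $r=r(t)$. For $z\in C^*$, (F1) gives $\|z\|\le\|x(t)-z\|$. Hence $\operatorname{dist}(x(t),C^*)\ge r/2$.

Suppose the trajectory stays within $r/4$ of $x(t)$ during $[t,t+h]$, and let $\bar x$ be its mean over this interval. Put

$$\lambda=r^{1-1/q},\qquad p=(I+\lambda F)^{-1}\bar x,\qquad v=(\bar x-p)/\lambda\in F(p).$$

Since $\|p\|\le\|\bar x\|\le r$, the error bound applies at $p$, and

$$r/4\le\operatorname{dist}(\bar x,C^*)\le\lambda\|v\|+\|v\|^q/\gamma.$$

Thus $\|v\|\ge\alpha r^{1/q}$, where $\alpha>0$ solves $\alpha+\alpha^q/\gamma=1/4$. Integrating $\langle v,x(s)-p\rangle\le\langle-\dot x(s),x(s)-p\rangle$ over $[t,t+h]$ gives

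$$h\lambda\|v\|^2\le\tfrac12\|x(t)-p\|^2\le2r^2.$$

So $h\le2\alpha^{-2}r^{1-1/q}$. Consequently there is $t'\in(t,t+3\alpha^{-2}r^{1-1/q}]$ with $\|x(t')-x(t)\|=r/4$.

We claim that $r(t')\le(1-\delta/48)r$. This is clear if $r(t')\le7r/8$. Otherwise $\|e(t')-e(t)\|\ge1/8$ and $\|\dot e\|\le3/r$ on $[t,t']$. Until it first reaches distance $1/8$ from $e(t)$, the path $e$ meets at most one cap, and each cap has diameter at most $1/16$. The path therefore covers length at least $1/16$ outside $U$. This takes time at least $r/48$, and (3.4) proves the claim.

On iterating, the radii and the bounds on the elapsed times both decay geometrically. So $r$ vanishes at a finite time, a contradiction. ∎

**Lemma 3.5.** *If Assumption 2.1 holds with $q>1$, every trajectory converges to a point of $C^*$.*

*Proof.* By (F1) the trajectory is bounded, and it suffices to show that a cluster point $\bar x$ belongs to $C^*$. Suppose not. Let $z$ be the projection of $\bar x$ onto the closed convex set $C^*$, and write $\bar x-z=de$ with $d>0$ and $\|e\|=1$.

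For small $s>0$, put $p=(I+F)^{-1}(z+se)$ and $v=z+se-p\in F(p)$. Since $\langle v,p-z\rangle\ge0$, we have $\|v\|^2+\|p-z\|^2\le s^2$. The error bound gives

$$s=\operatorname{dist}(z+se,C^*)\le\|v\|+s^q/\gamma.$$

Hence $\|v-se\|=\|p-z\|=o(s)$. By monotonicity, uniformly in $t$,

$$\langle-\dot x(t),x(t)-z\rangle\ge\langle v,x(t)-p\rangle-m(0)\|p-z\|=s\langle e,x(t)-z\rangle+o(s).$$

Fix $s$ small. The left side is then at least $sd/4$ whenever $\|x(t)-\bar x\|\le d/2$. Being Lipschitz, the trajectory spends infinite time in this ball. But the left side is nonnegative and has integral at most $\frac12\|x(0)-z\|^2$, a contradiction. ∎

**Theorem 3.6.** *Let $F$ be maximal monotone on $\mathbb R^n$ with $n\le4$. Then $m(t)\to0$ along every convergent trajectory of (1.3).*

*Proof.* A restless trajectory would give $4\le\dim V\le n-1$, by Lemmas 3.3 and 3.4. ∎

**Theorem 3.7.** *Let $F$ be maximal monotone on $\mathbb R^n$ with $n\le5$ and $C^*\ne\emptyset$. Suppose Assumption 2.1 holds with some $q>1$. Then every trajectory of (1.3) converges to a solution, and $m(t)\to0$.*

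*Proof.* Convergence is Lemma 3.5. The normalization (2.2) preserves Assumption 2.1 up to its constant. A restless trajectory would therefore give $4\le\dim V\le n-2$. ∎

## 4. Counterexamples

The examples pass a fixed amount of speed back and forth between two orthogonal planes. At each transfer the frequency of rotation is multiplied by an integer, so the radius shrinks. The resulting curve almost satisfies (2.1), and a slowly decaying component in the remaining coordinates absorbs the defect. We identify $\mathbb R^4$ with $\mathbb C^2$, equipped with the real inner product.

**Lemma 4.1.** *Let $c$ and $g$ be positive nonincreasing functions on $[0,\infty)$, with $g$ smooth and $\dot g,\ddot g$ bounded. There is a smooth curve $\zeta:[0,\infty)\to\mathbb C^2$ such that:*

*(a) $\|\zeta(t)\|$ is nonincreasing and at most $e^{-t}$;*

*(b) $\|\dot\zeta(t)\|\ge g(t)$ and $\|\dot\zeta(t)\|-g(t)\to0$;*

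*(c) $\langle\zeta(t+h)-\zeta(t),\dot\zeta(t+h)-\dot\zeta(t)\rangle\le\frac12c(t)\min\{h,1\}^2$ for all $t,h\ge0$;*

*(d) if $g\equiv1$, the cluster points of $\dot\zeta$ include the unit circles of both coordinate planes.*

*Proof.* Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac34,\frac34)$, is nonincreasing on $[0,1]$, and satisfies

$$\phi(s)^2+\phi(s-1)^2=1\qquad(0\le s\le1).$$

The cosine and sine of a smooth nondecreasing angle provide such a function. For $j\ge0$ put $a_j(t)=g(t)\phi(t-j)$, and let $B$ bound all $|a_j|,|\dot a_j|,|\ddot a_j|$. Choose positive integers $\omega_j$, each dividing the next, with

$$\omega_j\ge\max\{Be^{j+1},\ 56B^2/c(j+1)\}.$$

Let $\mathbf e_j=(1,0)$ for even $j$ and $\mathbf e_j=(0,1)$ for odd $j$. Define

$$\zeta(t)=\sum_{j\ge0}\frac{a_j(t)}{\omega_j}e^{i\omega_jt}\mathbf e_j.$$

On $[k,k+1]$ only the terms $j=k,k+1$ can be nonzero. For any nonnegative nonincreasing sequence $(w_j)$ we have there

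$$\sum_ja_j(t)^2w_j=g(t)^2\big[w_{k+1}+\phi(t-k)^2(w_k-w_{k+1})\big].\tag{4.1}$$

So this sum is nonincreasing in $t$. Taking $w_j=\omega_j^{-2}$ gives (a), together with $\|\zeta(t)\|\le B/\omega_k$ for $t\ge k$. Part (b) follows from

$$\|\dot\zeta\|^2=g^2+\sum_j\dot a_j^2\omega_j^{-2}\le3B^2.$$

If $g\equiv1$, then $\dot\zeta(t)=ie^{i\omega_jt}\mathbf e_j$ for $|t-j|\le\frac14$. This gives (d).

For (c), let $k=\lfloor t\rfloor$. If $h>\frac12$, the left side is at most

$$(2B/\omega_k)(2\sqrt3B)\le28B^2\min\{h,1\}^2/\omega_k.$$

Now let $h\le\frac12$. Two different terms of the same parity cannot be nonzero at times at most $\frac12$ apart. Therefore

$$\|\zeta(t+h)-\zeta(t)\|^2=\sum_j\big(a_j(t)^2+a_j(t+h)^2\big)w_j+\sum_j\frac{\cos\omega_jh}{\omega_j^2}\big(a_j(t+h)-a_j(t)\big)^2,$$

where $w_j=2\omega_j^{-2}\sin^2(\omega_jh/2)$. Since $|\sin N\vartheta|\le N|\sin\vartheta|$ for positive integers $N$, the sequence $(w_j)$ is nonincreasing. By (4.1), the first sum is nonincreasing in $t$.

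The derivative of the second sum has at most three nonzero terms, each at most $2B^2h^2/\omega_k^2$. The left side of (c) is half the derivative of the whole expression, so it is at most $3B^2h^2/\omega_k^2$. In both cases the choice of $\omega_k$ proves (c). ∎

**Lemma 4.2.** *Let $q\ge1$, and let $G:\mathbb R^l\to\mathbb R^l$ be continuous and monotone with $G(0)=0$. Suppose every sufficiently small $u$ has a preimage under $G$ of norm at most $C_0\|u\|^q$. Suppose also that $G$ has a trajectory $\xi(t)\to0$ with*

$$\langle G(\xi(t+h))-G(\xi(t)),\xi(t+h)-\xi(t)\rangle\ge c(t)\min\{h,1\}^2\qquad(t,h\ge0),\tag{4.2}$$

*where $c$ is positive and nonincreasing. Let $\zeta$ be given by Lemma 4.1 with this $c$ and $g\equiv1$.*

*Then $x=(\xi,\zeta)$ is a trajectory of an everywhere defined maximal monotone operator $F$ on $\mathbb R^{l+4}$ with bounded range. Moreover, $C^*=\{0\}$, Assumption 2.1 holds with order $q$, and $m(t)\ge1$ for all $t$.*

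*Proof.* By (4.2) and Lemma 4.1(c), the pairs $(x(t),-\dot x(t))$ form a monotone set. Add to it the pairs

$$\big((p,0),(G(p),0)\big),\qquad\|G(p)\|\le1.\tag{4.3}$$

The enlarged set is monotone, because $G$ is monotone and $\langle\zeta,-\dot\zeta\rangle\ge0$. Its range is bounded. By (F3), it has an everywhere defined maximal monotone extension $F$ with bounded range. The curve $x$ is a trajectory of $F$, and $m(t)=\|\dot x(t)\|\ge1$ by (F1).

By (F2) and Lemma 4.1(d), $F(0)$ contains every $(0,w_0)$ with $\|w_0\|\le\frac12$. Let $(u,w)\in F(y,z)$, where $y\in\mathbb R^l$ and $z\in\mathbb C^2$. Suppose $\|(u,w)\|\le s$ with $0<s\le s_0$, where $s_0\le\frac18$ is small. Monotonicity against these elements of $F(0)$ gives

$$\tfrac12\|z\|\le\langle u,y\rangle+\langle w,z\rangle,\qquad\text{so}\qquad\|z\|\le4s\|y\|.$$

If $y\ne0$, choose $p$ with $G(p)=2sy/\|y\|$ and $\|p\|\le C_0(2s)^q$. Monotonicity against (4.3) gives

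$$0\le\langle u-G(p),y-p\rangle+\langle w,z\rangle\le-s\|y\|+3sC_0(2s)^q+4s^2\|y\|.$$

Hence $\|y\|\le6C_0(2s)^q$. In either case $\|(y,z)\|\le C_1s^q$, with $C_1=9\cdot2^qC_0$.

Letting $s$ decrease to $\|(u,w)\|$ proves the error bound for residuals below $s_0$, and shows that $C^*=\{0\}$. For larger residuals the same bound holds whenever $\|(y,z)\|\le C_1s_0^q$. ∎

**Theorem 4.3.** *For each $n\ge5$ there is an everywhere defined maximal monotone operator on $\mathbb R^n$ with bounded range and $C^*=\{0\}$, satisfying Assumption 2.1 with $q=1$, that has a smooth trajectory with*

$$\|x(t+h)\|\le e^{-h/2}\|x(t)\|\quad\text{and}\quad m(t)\ge1\qquad(t,h\ge0).$$

*Proof.* Let $G$ be the identity on $\mathbb R^{n-4}$ and let $\xi(t)=e^{-t}\xi_0$ with $\|\xi_0\|=1$. Then (4.2) holds with $c(t)=e^{-2t}/4$, so Lemma 4.2 applies. By Lemma 4.1(a),

$$\tfrac d{dt}\|x\|^2\le-2\|\xi\|^2\le-\|x\|^2.\qquad∎$$

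The least-norm selection of this operator is a single-valued monotone mapping on $\mathbb R^n$ with a unique zero. The curve $x$ solves the corresponding differential equation in the classical sense.

**Theorem 4.4.** *For each $n\ge6$ and $q\in(1,2)$ there is an everywhere defined maximal monotone operator on $\mathbb R^n$ with bounded range and $C^*=\{0\}$, satisfying Assumption 2.1 with order $q$, that has a trajectory with $x(t)\to0$ and $m(t)\ge1$ for all $t$.*

*Proof.* We first construct $G$ on $\mathbb R^2=\mathbb C$. Put

$$M_0=\tfrac12,\qquad M_{j+1}=\tfrac12M_j^{1/(2-q)},\qquad r_j=M_jM_{j+1}^{q-1}.$$

Then $M_{j+1}\le M_j/2$, $r_{j+1}\le r_j/2$ and $M_{j+1}\le r_j<1$. Define $G_j(0)=0$ and

$$G_j(p)=M_j\frac p{|p|}\left(\sqrt{\big(1-r_j^2/|p|^2\big)_+}+i\min\Big\{\frac{|p|}{r_j},\frac{r_j}{|p|}\Big\}\right).$$

This is the inverse of $u\mapsto-i(r_j/M_j)u+N_j(u)$, where $N_j$ is the normal cone of the disc $|u|\le M_j$. So $G_j$ is monotone. It is continuous, and $|G_j(p)|=M_j\min\{1,|p|/r_j\}$. The mapping

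$$G(p)=|p|p+\sum_{j\ge0}G_j(p)$$

is continuous, monotone and coercive. It is therefore onto.

Each summand is $p/|p|$ times a number in the closed first quadrant, so $|G|\ge|G_j|$ for all $j$. For $r_{j+1}\le|p|\le r_j$ it follows that

$$|G(p)|^q\ge|G_{j+1}(p)|^{q-1}|G_j(p)|=|p|.$$

For $|p|\ge r_0$ we have $|G(p)|\ge M_0$. This proves the preimage condition of Lemma 4.2.

Let $\xi$ be a trajectory of $G$ with $|\xi(0)|=r_0$, and put $r=|\xi|$. Then $-\dot r\ge r^2$, so $r\to0$. When $r_j/2\le r\le r_j$, the terms $G_0,\dots,G_j$ have no radial part, and

$$-\dot r\le r_j^2+2M_{j+1}\le3r_j.$$

Crossing each of these infinitely many annuli takes time at least $1/6$. Hence $r(t)>0$ for all $t$.

The term $|p|p$ alone bounds the left side of (4.2) from below by

$$r(t)\big(r(t)-r(t+h)\big)^2\ge r(t+1)^5\min\{h,1\}^2.$$

Lemma 4.2 now proves the case $n=6$. For $n>6$, take the product of $G$ with the monotone mapping $p'\mapsto\|p'\|^{1/q-1}p'$ on $\mathbb R^{n-6}$, and keep the extra coordinates of $\xi$ equal to zero. ∎

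**Theorem 4.5.** *Let $n\ge5$, and let $\eta:[0,\infty)\to(0,\infty)$ be nonincreasing with $\eta(t)\to0$. There are a continuous monotone mapping $F:\mathbb R^n\to\mathbb R^n$ with $F(0)=0$ and a trajectory such that*

$$\|x(t)\|\le\sqrt2\,e^{-t}\quad\text{and}\quad\|F(x(t))\|\ge\eta(t)\qquad(t\ge0).$$

*Proof.* Mollify $t\mapsto\eta(\max\{t-1,0\})$ with a kernel supported in $[-1,1]$. This gives a function $g\ge\eta$ that tends to zero and is admissible in Lemma 4.1. Take $\xi$ and $c$ as in Theorem 4.3, take $\zeta$ from Lemma 4.1, and put $x=(\xi,\zeta)$ and $v=-\dot x$. Then $\|x(t)\|\le\sqrt2e^{-t}$ and (2.1) holds. So $\|v(t)\|$ is nonincreasing. It is at least $\eta(t)$ and tends to zero.

Since $v$ is smooth and bounded, $\|v(t+h)-v(t)\|\le L(t)\min\{h,1\}$ for a positive nondecreasing function $L$. With $\varepsilon=c/(2L^2)$, (4.2) and Lemma 4.1(c) give

$$\langle v(t+h)-v(t),x(t+h)-x(t)\rangle\ge\varepsilon(t)\|v(t+h)-v(t)\|^2.\tag{4.4}$$

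For $\sigma>0$ put $\psi(\sigma)=\inf\{\varepsilon(t):\|v(t)\|\ge\sigma\}$, with value $\varepsilon(0)$ if the set is empty. Then $\psi$ is positive and nondecreasing, and $\psi(\|v(t)\|)\le\varepsilon(t)$. The mapping

$$Q(u)=\frac u{\|u\|}\int_0^{\|u\|}\psi(\sigma)\,d\sigma,\qquad Q(0)=0,$$

is continuous, strictly monotone and coercive. It is $\psi(\sigma)$-Lipschitz on the ball of radius $\sigma$.

By (4.4), the pairs $\big(v(t),x(t)-Q(v(t))\big)$ form a monotone set. Let $H$ be a maximal monotone extension. Its graph is closed, so $0\in H(0)$. By (F3) and (F4), $H+Q$ is maximal monotone and onto, and it is strictly monotone. Hence $F=(H+Q)^{-1}$ is single-valued, everywhere defined and continuous. It satisfies $F(0)=0$ and $F(x(t))=v(t)$. ∎

## 5. Conclusion

For maximal monotone flows on $\mathbb R^n$, convergence of a trajectory forces its residual to vanish exactly when $n\le4$. A convergent trajectory needs four dimensions to keep a positive speed, and at least one more in which to decay slowly. Under an error bound of order $q\in(1,2)$ the slow part needs two dimensions, and the threshold becomes $n\le5$.

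The results concern the continuous-time flow and make no claim about the discrete algorithm of [1]. Theorem 3.7 includes the order $q=2$ used there, but orders $q\ge2$ in dimension $n\ge6$ are not treated. We also do not claim that dimension five is minimal in Theorem 4.5.
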